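# Search versus sampling in the hardcore model on G(n,1/2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Schramm showed that the hardcore model on $G(n,1/2)$ at fugacity $1$ can be sampled efficiently in Wasserstein distance, although it has disorder chaos. They asked whether Wasserstein sampling can be strictly easier than sampling in total variation. We compare both tasks with search on $G(n,1/2)$, for fugacities $1\le\lambda\le n/\log^7n$.

We show that any algorithm which finds an independent set of typical size can be turned into a total variation sampler, at the cost of a factor $n^{O(\log\log n)}$ in running time. For circuits of size $n^{O(\log\log n)}$, we deduce that Wasserstein sampling is strictly easier at some fugacity if and only if Karp's conjecture holds for such circuits.

We then prove the separation unconditionally for programs whose intermediate values are all extremely close to polynomials of polylogarithmic degree. At polynomial size, these programs can sample in total variation exactly when $\lambda=2^{O(\sqrt{\log n})}$, and in Wasserstein distance exactly when $\lambda=n^{o(1)}$. At $\lambda=n^\varepsilon$ their optimal squared Wasserstein error tends to $2-2\sqrt{(1-\varepsilon)/(1+\varepsilon)}$, and a greedy sampler attains it. An unconditional separation also holds for Boolean circuits of depth $O(\sqrt{\log n})$.

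## 1 Introduction

The *hardcore model* on a graph $G$ at fugacity $\lambda$ is the distribution

$$\mu_G(S)\propto\lambda^{|S|}\cdot\mathbf 1[S\text{ is independent in }G].$$

It poses three algorithmic tasks. We may ask for one independent set as large as a typical sample. We may ask for a random set which can be coupled with a sample so that the two nearly coincide, which is sampling in Wasserstein distance. Or we may ask that the two usually coincide exactly, which is sampling in total variation.

On random instances, the first task is often thought to be easier than the others. The Sherrington–Kirkpatrick Hamiltonian can be approximately optimized, under an assumption on its Parisi measure [Mon21], while its low-temperature Gibbs measure resists all stable samplers [EAMS22]. The symmetric perceptron behaves similarly [BS20, EAG24]. The usual explanation is that search algorithms find unusual solutions, which are of no help in producing typical ones.

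The evidence for such gaps comes mostly from *disorder chaos*, and this evidence has limits. Ma and Schramm [MS25] proved that the hardcore model on $G(n,1/2)$ at $\lambda=1$ has disorder chaos, and that Glauber dynamics and the greedy algorithm nevertheless sample it in Wasserstein distance. Zhou, Shutty, Sellke and Jordan [ZSSJ26] have since crossed the same barrier for Max-$k$-XORSAT.

Ma and Schramm also asked whether Wasserstein sampling might be strictly easier than total variation sampling, and what evidence could support this. On sparse random regular graphs, total variation samplers now reach the reconstruction threshold [RR26a, RR26b]. On $G(n,1/2)$ the natural benchmark is Karp's problem [Kar76]. The greedy algorithm finds an independent set of size about $\log_2n$, and *Karp's conjecture* asserts that no efficient algorithm reaches $(1+\varepsilon)\log_2n$. Lower bounds for this search problem are known for online algorithms and for low-degree polynomials; see [GKW25] and its references. They concern the first-order term, whereas the two sampling tasks will turn out to differ only at lower order.

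We determine how the three tasks are related on $G(n,1/2)$. Up to a nearly polynomial factor, total variation sampling is no harder than search. Wasserstein sampling is equivalent to both at fugacity $n^{\Omega(1)}$, and it is easy at fugacity $n^{o(1)}$.

### 1.1 Results

Logarithms are to base $2$. Throughout, $G\sim G(n,1/2)$ and

$$L=\log n,\qquad 1\le\lambda\le n/L^7,\qquad \ell=\log\lambda,\qquad k_0=\lfloor L+\ell-2\log L\rfloor,\qquad k_1=\lceil L+\ell\rceil .$$

With high probability a sample from $\mu_G$ has size between $k_0$ and $k_1$ (Lemma 3.2). So our range of fugacities covers sizes from half-optimal to asymptotically optimal.

For indicator vectors of sets, the normalized distance used in [MS25] takes the following form.

**Definition 1.1.** For distributions $\nu,\mu$ on subsets of $[n]$, let

$$W_2(\nu,\mu)^2=2-2\,\mathrm{ov}(\nu,\mu),\qquad \mathrm{ov}(\nu,\mu)=\max\frac{\mathbb E|X\cap S|}{\sqrt{\mathbb E|X|\cdot\mathbb E|S|}},$$

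where the maximum is over couplings of $X\sim\nu$ and $S\sim\mu$, and $0/0=0$. An algorithm with output law $\nu_G$ has *Wasserstein error* $\mathbb E_GW_2(\nu_G,\mu_G)^2$. It is a *Wasserstein sampler* if this error is $o(1)$, and a *total variation sampler* if $\mathbb E_G\,d_{\rm TV}(\nu_G,\mu_G)=o(1)$.

A total variation sampler finds an independent set of size at least $k_0$. Our first result is a converse, with no assumption on the search algorithm.

**Theorem 1.2 (Sampling reduces to search).** *Suppose that an algorithm running in time $\mathsf T$ finds an independent set of size at least $k_0$ in $G$ with probability at least $\rho$. Then there is an algorithm running in time $n^{O(\log\log n)}\,\mathsf T/\rho$ whose output law satisfies*

$$\mathbb E_G\,d_{\rm TV}(\nu_G,\mu_G)=O(1/\log n).$$

For $\lambda=n^{\Omega(1)}$ a typical sample is a maximal independent set. The search algorithm may never return such a set, so it is not enough to relabel the vertices and run it again.

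Instead we show it a graph which is almost entirely fake. We keep the subgraph on a random $L^{-4}$ fraction of the vertices, resample all other pairs, and accept the answer only if it lies among the kept vertices. The algorithm cannot tell which vertices were kept, so acceptance costs a factor $L^{O(L)}$. Its preferences among solutions amount to $O(L^2)$ bits of information about its input. By Shearer's inequality, only an $L^{-4}$ fraction of this information concerns the real graph.

Next we place Wasserstein sampling. For $\varepsilon\in[0,1]$, put

$$w(\varepsilon)=2-2\sqrt{\frac{1-\varepsilon}{1+\varepsilon}} .$$

**Theorem 1.3 (Wasserstein sampling).**

1. *If $\lambda=n^{\varepsilon+o(1)}$, a polynomial-time greedy algorithm has Wasserstein error at most $w(\varepsilon)+o(1)$. In particular, it is a Wasserstein sampler whenever $\lambda=n^{o(1)}$.*
2. *If $\lambda=n^{\Omega(1)}$, a Wasserstein sampler running in time $\mathsf T$ yields a total variation sampler running in time $n^{O(\log\log n)}\mathsf T$.*
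3. *Fix $\varepsilon,c>0$ and let $\lambda=n^{\varepsilon+o(1)}$. An algorithm running in time $\mathsf T$ with Wasserstein error at most $w(\varepsilon)-c$ yields a total variation sampler running in time $n^{O(\log\log n)}\mathsf T+2^{\sigma L^2}$, for some constant $\sigma<\varepsilon^2/2$.*

Together, the two theorems identify the question of Ma and Schramm on $G(n,1/2)$ with a classical one.

**Corollary 1.4.** *Call a family of randomized circuits efficient if it has size $n^{O(\log\log n)}$. The following are equivalent.*

- *(a) For every fixed $\varepsilon>0$, no efficient family finds an independent set of size $(1+\varepsilon)\log n$ in $G$ with probability at least $1/2$ for all large $n$.*
- *(b) For some sequence of fugacities in $[1,n/L^7]$, there is an efficient Wasserstein sampler but no efficient total variation sampler.*

*The implication from (a) to (b) also holds when efficient means polynomial size.*

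We can prove the separation unconditionally in a restricted model. The model constrains the individual steps of a computation and counts how many are taken.

**Definition 1.5.** A function $R$ from graphs on $[n]$ to a finite set $\Sigma$ has *degree at most $D$* if some $\mathbb R^\Sigma$-valued polynomial $g$ of degree at most $D$ in the edge indicators satisfies

$$\mathbb E\,\|e_{R(G)}-g(G)\|^2\le2^{-L^3}.$$

Here $e_y$ is the standard basis vector indexed by $y$.

A *program* of size $s$ and degree $D\ge2$ is a sequence of $s$ such functions, called *registers*. Each register is an edge indicator or an arbitrary function of two earlier registers. The last register is the output, a subset of $[n]$. A randomized program is a distribution over programs.

Programs may have any depth. We will see that polylogarithmic degree suffices for the greedy sampler, which by [MS25] is not stable in the sense of [EAMS22].

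**Theorem 1.6 (Unconditional thresholds).** *The following hold for randomized programs.*

1. *Every total variation sampler of degree $D$ has size at least $2^{(1/2-o(1))\ell^2-O(L+\log^2D)}$. There is one of degree $L^{O(1)}$ and size $2^{(1/2+o(1))\ell^2+O(L)}$.*
2. *Let $\lambda=n^{\varepsilon+o(1)}$. Some program of polynomial size and degree $L^{O(1)}$ has Wasserstein error at most $w(\varepsilon)+o(1)$. For fixed $0<\sigma<\varepsilon^2/2$, every program of size at most $2^{\sigma L^2}$ and degree $n^{o(1)}$ has Wasserstein error at least $w(\varepsilon)-o(1)$.*

*Both samplers can be implemented by unbounded fan-in circuits of depth $O(\sqrt L)$ and the stated sizes. Both lower bounds hold for such circuits of depth $d$, with $D=L^{O(d)}$.*

At polynomial size and polylogarithmic degree, the picture is therefore as follows.

| Fugacity | Total variation | Wasserstein |
|---|---|---|
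| $\ell=O(\sqrt L)$ | possible | possible |
| $\sqrt L\ll\ell\ll L$ | impossible | possible |
| $\ell\sim\varepsilon L$, $\varepsilon>0$ | impossible | optimal error $w(\varepsilon)+o(1)$ |

For an example with ordinary circuits, take $\lambda=2^{L^{2/3}}$ and depth $O(\sqrt L)$. Polynomial size suffices for Wasserstein sampling, while total variation sampling needs size $2^{(1/2-o(1))L^{4/3}}$.

In the last row of the table the transition is all-or-nothing. Additional size does not improve on the greedy sampler until it reaches $2^{(\varepsilon^2/2+o(1))L^2}$, and then the error drops to zero.

The lower bounds follow the plan of Rossman's bottleneck argument for constant-size cliques [Ros08]: we find the first step which depends on many vertices of the solution. Our solutions have logarithmic size, and losing even a factor $\log n$ per vertex would destroy the threshold $\ell\asymp\sqrt L$. We avoid this loss by combining Fourier analysis with the container method of Kleitman and Winston [KW82].

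### 1.2 Discussion and open problems

The classical reduction from sampling to counting [JVV86] does not give Theorem 1.2. Counting on $G(n,1/2)$ is trivial by concentration, but the subproblems met by that reduction are atypical. Aaronson [Aar14] relates each sampling problem to a specially constructed search problem, whereas we need the given one. The closest ideas we know are the comparison of planted and unplanted cliques by Juels and Peinado [JP00], and the embedding of an instance in a larger random graph, which Hirahara and Shimizu [HS24] use to amplify the hardness of planted clique.

On the circuit side, Gamarnik, Jagannath and Wein [GJW20] prove lower bounds for finding independent sets in sparse random graphs, and they note that their method does not reach the dense case. Gamarnik, Mossel and Zadik [GMZ23] treat clique problems at edge densities tending to $1$. Monomials of gates restricted to a planted set also appear in work of Chukhin [Chu26].

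Three questions remain.

- Can the overhead in Theorem 1.2 be made polynomial?
- Is there an analogue for $G(n,d/n)$? There the solutions have linear size, and our acceptance step is too expensive.
- Do the lower bounds extend to registers such as the majority of polynomially many edges? Definition 1.5 excludes these, so it does not cover spectral methods. This restriction does not affect Theorems 1.2 and 1.3 or Corollary 1.4.

### Organization

Section 2 collects standard tools, and Section 3 collects facts about $G(n,1/2)$. Section 4 proves Theorem 1.2. Section 5 analyzes the greedy sampler. Section 6 completes the proofs of Theorem 1.3 and Corollary 1.4. Section 7 proves the lower bounds in Theorem 1.6.

## 2 Preliminaries

We assume that $n$ is large. A *$q$-subset* of a set contains each element independently with probability $q$. We write $\|\cdot\|_1$ for the $\ell_1$ norm of a measure, and $\mathrm{KL}$ for relative entropy in nats. Biased coins and uniform choices can be simulated by fair bits with negligible error, and we ignore this error.

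Circuits have AND, OR and NOT gates of unbounded fan-in. Their size is the number of wires, and they output a set as $n$ indicator bits. A randomized circuit is a distribution over circuits.

**Lemma 2.1 (Shearer's inequality [CGFS86]).** *Let $Y$ be a random element of $\{0,1\}^E$. Let $F\subseteq E$ be random, independent of $Y$, with $\Pr[e\in F]\le q$ for every $e$. Then*

$$\mathbb E_F\,\mathrm{KL}(Y_F\,\|\,\mathrm{Unif})\le q\,\mathrm{KL}(Y\,\|\,\mathrm{Unif}).$$

*Proof.* Order $E$ and put $\delta_e=\ln2-H(Y_e\mid Y_{<e})\ge0$. Then $\mathrm{KL}(Y\|\mathrm{Unif})=\sum_e\delta_e$. Conditioning reduces entropy, so $\mathrm{KL}(Y_F\|\mathrm{Unif})\le\sum_{e\in F}\delta_e$. ∎

**Lemma 2.2.** *If $f(\theta)=\sum_{b\le r}c_b\theta^b$ has vector coefficients, then $\|c_b\|^2\le(r+1)^{4b+2}\int_0^1\|f(\theta)\|^2d\theta$.*

*Proof.* The orthonormal Legendre polynomial of degree $i$ on $[0,1]$ has $\theta^b$-coefficient $\pm\sqrt{2i+1}\binom ib\binom{i+b}b$. For $i\le r$ its square is at most $(2i+1)(r+1)^{4b}$. Expand each coordinate of $f$ in this basis and apply Cauchy–Schwarz. ∎

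**Lemma 2.3.** *Suppose that $R$ consists of $r=O(L^3)$ bits, each computed by a circuit of depth $d\ge1$ and size $2^{O(L^3)}$. Then $R$ has degree $L^{O(d)}$.*

*Proof.* Linial, Mansour and Nisan [LMN93] show that a Boolean function with a circuit of size $M$ and depth $d$ has Fourier weight $O(M2^{-D^{1/d}/20})$ above level $D$. The map

$$e_y\mapsto\big(2^{-r/2}(-1)^{\sum_{i\in A}y_i}\big)_{A\subseteq[r]}$$

extends to a linear isometry. It therefore suffices to approximate each parity of the bits of $R$ with mean square error $2^{-L^3}$. Each parity has a circuit of depth $d+O(1)$ and size $2^{O(L^3)}$, so degree $L^{O(d)}$ suffices. ∎

## 3 Properties of the hardcore model on G(n,1/2)

Let $Z_k$ be the number of independent $k$-sets, and let $M_k=\mathbb EZ_k=\binom nk2^{-\binom k2}$. Put $I=\{k_0,\dots,k_1\}$. We will replace $\mu_G$ by the measure $p_G$ defined by

$$p_{G,k}(S)=\frac{\mathbf 1[S\text{ is an independent }k\text{-set}]}{M_k},\qquad \pi_k=\frac{\lambda^kM_k}{\sum_{i\in I}\lambda^iM_i},\qquad p_G=\sum_{k\in I}\pi_k\,p_{G,k}.$$

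The first three lemmas are standard, and versions of them appear in [MS25].

**Lemma 3.1.** *If $k\le2L-6\log L$, then $\mathbb E|Z_k/M_k-1|=O(1/L)$. In particular this holds for all $k\le k_1$.*

*Proof.* Two uniform $k$-sets share at least $r$ vertices with probability at most $(k^2/n)^r$. Hence

$$\frac{\operatorname{Var}Z_k}{M_k^2}\le\sum_{r=2}^k\Big(\frac{k^22^{(r-1)/2}}n\Big)^r\le\sum_{r\ge2}(4/L)^r=O(L^{-2}).\qquad∎$$

**Lemma 3.2.** *We have $\mathbb E\|p_G-\mu_G\|_1=O(1/L)$.*

*Proof.* The ratio of consecutive terms of the sequence $\lambda^kM_k$ is $\lambda(n-k)2^{-k}/(k+1)$. It is at least $L/2$ for $k<k_0$, and at most $1/L$ for $k\ge k_1$. So the measure

$$S\mapsto\frac{\lambda^{|S|}\mathbf 1[S\text{ independent}]}{\sum_{i\in I}\lambda^iM_i}$$

has expected $\ell_1$ distance $O(1/L)$ from $p_G$. By Lemma 3.1, its total mass has expected distance $O(1/L)$ from $1$. Its normalization is $\mu_G$. ∎

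A first moment bound shows that with high probability $G$ has no independent set larger than $3L$. Consequently, with high probability over $G$,

$$\mu_G(|S|\notin I)=o(1),\qquad \mathbb E_{\mu_G}\big[|S|\,\mathbf 1_{|S|\notin I}\big]=o(L),\qquad \mathbb E_{\mu_G}|S|=(1+o(1))k_0. \tag{1}$$

Let $\mathrm{Av}(J)$ be the set of vertices outside $J$ with no neighbor in $J$. Put $m_i=\max(n2^{-i},L^7)$.

**Lemma 3.3.** *With probability $1-2^{-\Omega(L^3)}$, every set $J$ of size $i\le2L$ satisfies $\big||\mathrm{Av}(J)|-n2^{-i}\big|\le m_i/L^2$.*

*Proof.* The variable $|\mathrm{Av}(J)|$ is binomial, with mean within $1$ of $n2^{-i}$ and variance at most $m_i$. By Bernstein's inequality the failure probability is $\exp(-\Omega(m_i/L^4))$. There are $2^{O(L^2)}$ sets $J$. ∎

The next lemma is an instance of the Kleitman–Winston argument [KW82].

**Lemma 3.4.** *For every fixed $\xi>0$ there is a constant $C$ such that the following holds for $N\in\{n,2n\}$. With probability at least $1-2^{-10L^2}$, every set of $m\ge1$ vertices of $G(N,1/2)$ contains at most $n^C2^{(1/2+\xi)\log^2m}$ independent sets.*

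*Proof.* Choose $\theta\in(1/2,1)$ with $1/(2\log(1/\theta))\le1/2+\xi$. Let $u_0=C_0L$ for a large constant $C_0$. By Hoeffding's inequality, every set of $u\ge u_0$ vertices has edge density at least $1-\theta$, except with probability

$$\sum_{u\ge u_0}N^u\exp\Big(-2(\theta-\tfrac12)^2\tbinom u2\Big)\le2^{-10L^2}.$$

Each such set then has a vertex with at most $\theta u$ non-neighbors in the set.

Let $a(x)$ be the largest number of independent sets within at most $x$ vertices. Delete vertices as above one at a time, and count separately the independent sets containing each deleted vertex. This gives $a(x)\le2^{u_0}+x\,a(\theta x)$. By induction,

$$a(m)\le2^{u_0}\prod_{i\ge0:\ \theta^im\ge1}(2\theta^im).$$

The logarithm of the right side is at most $O(L)+\log^2m/(2\log(1/\theta))$. ∎

All our samplers are built by repetition. A *$k$-trial* is a randomized procedure which, given $G$, either rejects or outputs a $k$-set. Let $a_G(S)$ be the probability that it outputs $S$. We call the trial *fair with rate $\alpha$* if

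$$\mathbb E\,\|a_G/\alpha-p_{G,k}\|_1=O(1/L).$$

**Lemma 3.5.** *Let $k\le k_1$. Run a fair $k$-trial of rate $\alpha$ at least $L/\alpha$ times. Return its first output, or $\emptyset$ if all runs reject. The resulting law $\nu_{G,k}$ satisfies $\mathbb E\|\nu_{G,k}-p_{G,k}\|_1=O(1/L)$.*

*If this is done after drawing $k\sim\pi$, the resulting law has expected total variation distance $O(1/L)$ from $\mu_G$.*

*Proof.* Put $\Delta=\|a_G/\alpha-p_{G,k}\|_1+|Z_k/M_k-1|$, so that $\mathbb E\Delta=O(1/L)$. The mass of $a_G/\alpha$ is within $\Delta$ of $1$.

If $\Delta\le1/2$, all runs reject with probability at most $e^{-L/2}$, and the normalization of $a_G$ is within $2\Delta$ of $p_{G,k}$. If $\Delta>1/2$, then $\|\nu_{G,k}-p_{G,k}\|_1\le2+\Delta\le5\Delta$. This proves the first claim, and the second follows from Lemma 3.2. ∎

## 4 Sampling in total variation reduces to search

The following proposition turns an arbitrary search algorithm into a fair trial.

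**Proposition 4.1.** *Suppose that $\mathcal A$ outputs an independent $k$-set of $G$ with probability exactly $\rho>0$. For every $q\in(0,1)$ there is a $k$-trial, making one call to $\mathcal A$, such that*

$$\mathbb E\,\Big\|\frac{a_G}{\rho q^k}-p_{G,k}\Big\|_1\le\sqrt{2q\ln(M_k/\rho)}.$$

*Proof.* Modify $\mathcal A$ so that it first relabels the vertices by a uniform permutation. Its success probability is unchanged. Conditional on success, and averaged over the input, its output is now a uniform $k$-set. The trial is as follows.

1. Draw a $q$-subset $U\subseteq[n]$.
2. Form $G'$ by copying $G$ on the pairs inside $U$ and using fresh fair bits on all other pairs.
3. Compute $S=\mathcal A(G')$. Output $S$ if it is an independent $k$-set of $G'$ and $S\subseteq U$. Otherwise reject.

For every value of $U$, the graph $G'$ has law $G(n,1/2)$. Thus $(G',S)$ is independent of $U$, and the trial accepts with overall probability $\rho q^k$.

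We compare three laws on pairs consisting of a graph and an independent $k$-set.

- Under the *planted* law $\mathsf P$, the set is uniform and all pairs not inside it are fair bits.
- $\mathsf Q'$ is the law of $(G',S)$ given that $\mathcal A$ succeeds.
- $\mathsf Q$ is the law of $(G,S)$ given that the trial accepts.

The set is uniform under all three laws. Moreover,

$$\mathsf P(G,S)=2^{-\binom n2}p_{G,k}(S),\qquad \mathsf Q(G,S)=2^{-\binom n2}\frac{a_G(S)}{\rho q^k}.$$

So the quantity to be bounded is $\|\mathsf Q-\mathsf P\|_1$.

We have $\mathsf Q'(G',S)\le2^{-\binom n2}/\rho$. Hence $\mathsf Q'/\mathsf P\le M_k/\rho$, and

$$\mathrm{KL}(\mathsf Q'\|\mathsf P)\le\ln(M_k/\rho).$$

Now condition on acceptance and on $S$, and let $E$ be the set of pairs not inside $S$. The graph $G'$ has law $\mathsf Q'(\cdot\mid S)$, and $U\setminus S$ is an independent $q$-subset of $[n]\setminus S$. Let $F$ consist of the pairs of $E$ inside $U$. Every pair of $E$ has an endpoint outside $S$, so it belongs to $F$ with probability at most $q$.

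The graph $G$ equals $G'$ on $F$. On $E\setminus F$ it consists of independent fair bits, since the trial never reads those pairs. Convexity of relative entropy and Lemma 2.1 give

$$\mathrm{KL}\big(\mathsf Q(\cdot\mid S)\,\|\,\mathsf P(\cdot\mid S)\big)\le\mathbb E_F\,\mathrm{KL}(G'_F\,\|\,\mathrm{Unif})\le q\,\mathrm{KL}\big(\mathsf Q'(\cdot\mid S)\,\|\,\mathsf P(\cdot\mid S)\big).$$

Averaging over $S$ yields $\mathrm{KL}(\mathsf Q\|\mathsf P)\le q\ln(M_k/\rho)$. Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 1.2.* We may assume that $\rho\ge2^{-2L^2}$, because a fixed $k_0$-set is independent with at least this probability. By discarding vertices, we may assume that the algorithm outputs exactly $k_0$ of them.

We first obtain a search algorithm for each $k\in I$. Choose a uniform set $V$ of $r=k-k_0=O(\log L)$ vertices. Run the given algorithm on a copy of $G$ in which all pairs touching $V$ have been resampled, and add $V$ to its output.

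The copy is independent of $V$ and of the original pairs touching $V$. With probability at least $\rho/2$, the algorithm succeeds and avoids $V$. In that case the union is independent in $G$ with probability at least $2^{-rk}$. So the new success probability satisfies $\rho_k\ge\rho\,n^{-O(\log L)}$.

Apply Proposition 4.1 with $q=L^{-4}$. Since $\ln(M_k/\rho_k)=O(L^2)$, we obtain a fair $k$-trial of rate

$$\rho_kL^{-4k}\ge\rho\,n^{-O(\log L)}.$$

Each run takes time $\mathsf T+n^{O(1)}$, and Lemma 3.5 gives the theorem. ∎

## 5 A greedy sampler

In this section we prove Theorem 1.3(1) and the upper bounds in Theorem 1.6. We use a variant of the greedy algorithm of [MS25] which never counts the available vertices.

### 5.1 The greedy trial is fair

Fix $k\le k_1$. For $0\le i<k$, put $q_i=1/m_i$ and draw independent $q_i$-subsets $U_i\subseteq[n]$. Start from $S_0=\emptyset$. If $U_i\cap\mathrm{Av}(S_i)$ is a single vertex $v_i$, set $S_{i+1}=S_i\cup\{v_i\}$. Otherwise reject. At the end, output $S_k$.

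**Lemma 5.1.** *The greedy trial is fair, with rate $\alpha_k\ge n^{-O(1)}2^{-(k-L+7\log L)_+^2/2}$.*

*Proof.* On the event of Lemma 3.3, every ordered independent $k$-set is produced with probability

$$\prod_{i<k}q_i(1-q_i)^{|\mathrm{Av}(S_i)|-1}=(1+O(1/L))\prod_{i<k}q_i\exp(-q_in2^{-i}).$$

Let $\alpha_k$ be $k!M_k$ times the last product. Then $a_G/\alpha_k=(1+O(1/L))p_{G,k}$ on this event. Since $k!M_k\ge\frac12\prod_{i<k}n2^{-i}$,

$$\alpha_k\ge\tfrac12e^{-k}\prod_{i<k}\min(1,n2^{-i}/L^7),$$

which gives the stated rate. The complementary event contributes at most $2^{O(L^2)-\Omega(L^3)}$ to the expected error. ∎

For $k\in I$ we get $L/\alpha_k\le2^{(1/2+o(1))\ell^2+O(L)}$. Here we used $\ell\log L\le L+\ell^2\log^2L/L$. By Lemma 3.5, this many runs give a total variation sampler.

### 5.2 Stopping early samples in Wasserstein distance

As in [MS25], we couple a small uniform independent set with a larger one containing it. We need concentration of the number of extensions only for most sets, and this lets us reach all fugacities.

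*Proof of Theorem 1.3(1).* The case $\varepsilon=1$ is trivial, so let $\varepsilon<1$. Put $j=\lfloor L-\ell-10\log L\rfloor$. The greedy $j$-trial has rate $n^{-O(1)}$, so we can draw $X\sim\nu_{G,j}$ in polynomial time.

Fix $k\in I$ and a $j$-set $J$. Let $Y_J$ count the independent $(k-j)$-sets in $\mathrm{Av}(J)$, and let $\bar Y=\mathbb EY_J$. Condition on $\mathrm{Av}(J)$, and call its size $N$. Except with probability $2^{-\Omega(L^3)}$,

$$N=(1+O(L^{-2}))\,n2^{-j}\ge\lambda L^{10}/2 .$$

In this case the conditional mean of $Y_J$ is $\binom N{k-j}2^{-\binom{k-j}2}=(1+O(1/L))\bar Y$. Also,

$$k-j\le2\ell+10\log L+2\le2\log N-6\log\log N.$$

So Lemma 3.1 applies to the random graph on $\mathrm{Av}(J)$. Since $Y_J/\bar Y\le2^{O(L^2)}$ always, we obtain $\mathbb E|Y_J/\bar Y-1|=o(1)$, uniformly in $k$.

Passing to a uniform $j$-subset maps $p_{G,k}$ to the measure $J\mapsto p_{G,j}(J)Y_J/\bar Y$, because $\binom kjM_k=M_j\bar Y$. The variable $Y_J$ is independent of the pairs inside $J$. So this measure has expected $\ell_1$ distance $o(1)$ from $p_{G,j}$.

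Average over $k\sim\pi$ and use Lemmas 3.2 and 3.5. With high probability over $G$, we can couple $X$ with $S\sim\mu_G$ so that $X\subseteq S$ and $|X|=j$ with probability $1-o(1)$. By (1),

$$\mathrm{ov}(\nu_{G,j},\mu_G)\ge\sqrt{j/k_0}-o(1)=\sqrt{\frac{1-\varepsilon}{1+\varepsilon}}-o(1).\qquad∎$$

### 5.3 The samplers have small depth and small degree

We first convert circuits into programs. Compute each gate one input at a time. Then read the output bits in order, keeping in a register the set of ones seen so far. If this set ever has more than $L^2$ elements, replace it permanently by $[n]$.

A circuit of size $s$ becomes a program of size $O(s+n^2)$. The two have the same output whenever the circuit outputs at most $L^2$ vertices.

**Lemma 5.2.** *Suppose that $s\le2^{L^3}$, and that every gate computes a function which has some circuit of depth $d\ge1$ and size $2^{O(L^3)}$. Then the resulting program has degree $L^{O(d)}$.*

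*Proof.* A partial AND or OR has a circuit of depth $d+1$ and size $2^{O(L^3)}$. A set register can be encoded by $O(L^3)$ bits. By enumerating the sets of size at most $L^2$, each of these bits can be computed in depth $d+O(1)$ and size $2^{O(L^3)}$. Apply Lemma 2.3. ∎

**Lemma 5.3.** *There is a fair $k$-trial of rate $\alpha_k$ with the following property. For $M\le2^{O(L^2)}$, the first output among $M$ runs can be computed by a randomized circuit of depth $O(\sqrt L)$ and size $n^{O(1)}M^{1+1/\sqrt L}$, whose associated program has degree $L^{O(1)}$.*

*Proof.* Divide the steps of the greedy trial into blocks of length at most $\tau=\lceil\sqrt L\rceil$, using $O(\sqrt L)$ blocks. Draw a uniform function $h:[n]\to[4^\tau]$. If step $i$ lies in the block beginning at $i_0$, put $A_i=U_i\cap\mathrm{Av}(S_{i_0})$. We add one rule: reject if $v_i$ has the same hash value as another vertex of $A_i$.

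Fix a graph satisfying Lemma 3.3, and condition on the sequence produced by the original trial. The set $U_i\setminus\mathrm{Av}(S_i)$ is unaffected by this conditioning. So $A_i\setminus\{v_i\}$ has expected size at most $2m_{i_0}/m_i\le2^\tau$. The new rule therefore rejects with probability at most $k2^{-\tau}=O(1/L)$, and the trial remains fair with rate $\alpha_k$.

*Depth and size.* Fix all random choices. To execute a block, try in parallel all $n^{O(1)}$ possible sequences of hash values $(h_i)$. For each, put $V_i=\{v\in A_i:h(v)=h_i\}$. Check that every $V_i$ is a singleton, and that

$$U_i\cap\mathrm{Av}(S_{i_0}\cup V_{i_0}\cup\dots\cup V_{i-1})=V_i .$$

Exactly one sequence passes if the block does not reject, and none passes otherwise. A block thus takes constant depth and polynomial size.

To select the first output, use a tree with $\tau$ levels and arity $\lceil M^{1/\tau}\rceil$. Each node selects its first non-rejecting child in constant depth, with size $O(n)$ times the square of its number of children. This gives the stated depth and size.

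*Degree.* The state of a run after any block has a constant-depth circuit of size $2^{O(L^2)}$: enumerate the possible vertex sequences, and verify all their steps in parallel. The first output among any consecutive runs therefore has such a circuit too. Every gate of our construction is a constant-depth function, of size $2^{O(L^2)}$, of these quantities and the edges. Lemma 5.2 applies with $d=O(1)$. ∎

Using this trial in Sections 5.1 and 5.2 proves all the upper bounds in Theorem 1.6.

## 6 Improving on the greedy sampler reveals part of a solution

For $1\le j\le k_0$, call a set $X$ a *$j$-hint* for $G$ if $|X|\le k_1^2/j$ and $X$ shares at least $j$ vertices with some independent $k_0$-set. A hint need not be independent.

**Lemma 6.1.** *Suppose that the output of an algorithm is a $j$-hint with probability $\beta$, over $G$ and the algorithm's randomness. Then*

$$\big(\mathbb E_G\,\mathrm{ov}(\nu_G,\mu_G)\big)^2\le j/k_0+\beta+o(1).$$

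*Proof.* Fix $G$ satisfying (1), and let $\beta_G$ be the conditional probability of a hint. For any coupling, Cauchy–Schwarz gives

$$(\mathbb E|X\cap S|)^2\le\mathbb E|X|\cdot\mathbb E\frac{|X\cap S|^2}{|X|}.$$

The last ratio is always at most $|S|$. If $|S|\in I$ and $X$ is not a hint, then either $|X|>k_1^2/j$ or $|X\cap S|<j$. In both cases the ratio is at most $j$.

By (1), the ratio has expectation at most $j+k_1\beta_G+o(L)$. Hence $\mathrm{ov}(\nu_G,\mu_G)^2\le j/k_0+\beta_G+o(1)$. Average over $G$ and apply Jensen's inequality. ∎

*Proof of Theorem 1.3(2) and (3).* Let $j=\Omega(L)$. Given a $j$-hint $X$, enumerate its $n^{O(1)}$ independent $j$-subsets $J$. For each, list the independent sets of $\mathrm{Av}(J)$ by backtracking. This finds an independent $k_0$-set.

On the events of Lemmas 3.3 and 3.4, the procedure takes time at most

$$n^{O(1)}\,2^{(1/2+\xi)\log^2(2m_j)}, \tag{2}$$

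and we stop it at that time. So an algorithm which outputs a hint with probability $\Omega(1)$ yields a search algorithm with success probability $\Omega(1)$.

For part (2) of the theorem, take $j=\lfloor L\rfloor$. Then $j/k_0\le1-\Omega(1)$, so Lemma 6.1 gives $\beta=\Omega(1)$. Since $m_j=L^7$, the bound (2) is polynomial.

For part (3), take $j=\lfloor(1-\varepsilon+\delta)L\rfloor$. If $\delta\in(0,\varepsilon)$ is small enough in terms of $c$ and $\varepsilon$, Lemma 6.1 again gives $\beta=\Omega(1)$. The bound (2) is $2^{((1/2+\xi)(\varepsilon-\delta)^2+o(1))L^2}$. For small $\xi$, the constant in this exponent is less than $\varepsilon^2/2$.

In both cases Theorem 1.2 completes the proof. ∎

*Proof of Corollary 1.4.* All our reductions apply equally to circuits.

Assume (a). For each $i\ge4$ there are arbitrarily large $n$ at which no circuit of size $n^{i\log\log n}$ finds an independent set of size $(1+1/i)L$ with probability at least $1/2$. Choose an increasing sequence $n_i$ of such values. Put $\lambda=n_i^{2/i}$ at $n=n_i$, and $\lambda=1$ elsewhere. We take $n_i$ large enough that $\lambda\le n/L^7$ and $k_0\ge(1+1/i)L$.

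Then $\lambda=n^{o(1)}$, so Theorem 1.3(1) gives a Wasserstein sampler of polynomial size. An efficient total variation sampler would contradict the choice of $n_i$ for large $i$. With $n^i$ in place of $n^{i\log\log n}$, the same argument works for polynomial size.

Now suppose that (a) fails for some $\varepsilon$, and consider any sequence of fugacities with an efficient Wasserstein sampler. At those $n$ with $\lambda\le n^\varepsilon$, we can efficiently find an independent $k_0$-set, and Theorem 1.2 applies. At the remaining $n$, Theorem 1.3(2) applies. So there is an efficient total variation sampler, and (b) fails. ∎

## 7 Small programs rarely find hints

Both lower bounds in Theorem 1.6 follow from one estimate. In this section $K$ denotes a quantity of the form $n^{O(1)}2^{O(\log^2D)}$, with absolute constants that may change from line to line.

**Proposition 7.1.** *Let $1\le j\le L\le k_0$. A randomized program of size $s$ and degree $D$ outputs a $j$-hint with probability at most*

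$$K\Big(s+2^{k_1^2/j}\,2^{(L-j)^2/2}\Big)\,2^{-(k_0-L)^2/2}.$$

*Proof of the lower bounds in Theorem 1.6.* In part (1) we may assume that $\ell\ge\sqrt L$, since otherwise the bound is trivial. Then $k_0-L=(1-o(1))\ell$. A total variation sampler outputs an $\lfloor L\rfloor$-hint with probability $1-o(1)$. Proposition 7.1 gives $Ks\ge2^{(1/2-o(1))\ell^2}$.

In part (2), fix $\delta\in(0,\varepsilon)$ and take $j=\lfloor(1-\varepsilon+\delta)L\rfloor$. The probability of a $j$-hint is at most

$$2^{o(L^2)}\big(2^{\sigma L^2}+2^{(\varepsilon-\delta)^2L^2/2}\big)2^{-\varepsilon^2L^2/2}=o(1).$$

Apply Lemma 6.1 and let $\delta\to0$.

For circuits of depth $d$, we may assume that $s\le2^{L^3}$ and apply Lemma 5.2. The hints above have size $O(L)$, so the conversion to a program preserves them. ∎

### 7.1 Switching vertices

Let $H\sim G(2n,1/2)$ have vertex set $[n]\times\{0,1\}$. Identify subsets of $[n]$ with points of $\{0,1\}^n$. For each $x$, let $G_x$ be the graph on $[n]$ which $H$ induces on the vertices $(v,x_v)$. Every $G_x$ has law $G(n,1/2)$. Call a set $T$ *free* if $T\times\{1\}$ is independent in $H$.

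For a register $R$, put $F(x)=e_{R(G_x)}$ and

$$\partial_TF(x)=\sum_{B\subseteq T}(-1)^{|T\setminus B|}F(x\oplus B).$$

The vector $\partial_TF(0)$ is the coefficient of $\prod_{v\in T}x_v$ in the multilinear expansion of $F$. We call $T$ a *monomial* of $R$ if this coefficient is nonzero. Monomials have two useful properties.

**Locality.** Whether $T$ is a monomial of $R$ is determined by the graphs $G_B$ with $B\subseteq T$. So is whether $T$ is free.

**Splitting.** If $R$ is a function of $R_1$ and $R_2$, then every monomial of $R$ is the union of a monomial of $R_1$ and a monomial of $R_2$. Indeed, $F$ is a fixed linear image of $F_1\otimes F_2$, and we can multiply the two expansions.

We need two counting lemmas, which are proved in Section 7.3.

**Lemma 7.2.** *A register of degree $D$ has, in expectation, at most $K$ free monomials of size at most $L$.*

**Lemma 7.3.** *Put $\Lambda=(6D)^6$. For a register of degree $D$, the following holds with probability at least $1-2^{-L^3/2}$. For all $|x|\le L$ and $1\le b\le L$, at most $\Lambda^b$ sets $T$ of size $b$ have $\partial_TF(x)\ne0$.*

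### 7.2 The bottleneck

*Proof of Proposition 7.1.* By averaging, we may assume that the program is deterministic. Write $X(\cdot)$ for its output, and put $k=k_0$, $t=k-L$ and $m=k_1^2/j$. Completing the square shows that for $0\le u\le k$,

$$n^{k-u}\,2^{-\binom k2+\binom u2}\le n\,2^{((u-L)^2-t^2)/2}. \tag{3}$$

Call a $k$-set $S$ *found* if it is free, $|X(G_S)|\le m$, and $|S\cap X(G_S)|\ge j$. For each fixed $S$, the graph $G_S$ has law $G(n,1/2)$, and $S$ is free exactly when it is independent in $G_S$. By a union bound, the probability of a hint is at most the expected number of found sets.

For a found set $S$, choose an inclusion-minimal $B\subseteq S$ with $X(G_B)=X(G_S)$. The coordinate of $\partial_BF(0)$ indexed by this output equals $1$. So $B$ is a free monomial of the output register. We count found sets in two cases.

*Case 1: $|B|\le L$.* Fix $B$ and expose the graphs $G_{B'}$ for $B'\subseteq B$. This determines $X(G_B)$, and whether $B$ is a free monomial.

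Put $u=\max(|B|,j)$. If $|X(G_B)|\le m$, there are at most $2^mn^{k-u}$ candidates for $S$: choose its intersection with $X(G_B)$, add $B$, and choose the remaining vertices. The pairs of $S\times\{1\}$ not inside $B\times\{1\}$ are unexposed. So each candidate is free with conditional probability at most $2^{-\binom k2+\binom u2}$.

Since $j\le u\le L$, inequality (3) and Lemma 7.2 bound the contribution of this case by

$$K\,2^m\,2^{((L-j)^2-t^2)/2}.$$

*Case 2: $|B|>L$.* Consider the first register which has a monomial contained in $S$ of size greater than $L$. It is not an edge indicator, so it is a function of earlier registers $R_1$ and $R_2$. By splitting, these have monomials $T_1,T_2\subseteq S$ with

$$|T_1|,|T_2|\le L,\qquad u:=|T_1\cup T_2|>L.$$

Put $a=|T_1\setminus T_2|$ and $b=|T_2\setminus T_1|$, and order the two registers so that $a\ge b$. Since $u=|T_1|+b$,

$$0<u-L\le b\le a\le L. \tag{4}$$

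Fix the ordered pair of registers and the numbers $u,a,b$. There are $O(sL^3)$ choices. Call a pair $(T_1,T_2)$ with these parameters *active* if $T_1$ is a free monomial of $R_1$ and $T_2$ is a monomial of $R_2$.

We first count active pairs. If $T_2$ is a monomial of $R_2$, then $\partial_{T_2\setminus T_1}F_2(x)\ne0$ for some $x\subseteq T_1\cap T_2$. Given $T_1$, there are at most $3^L$ choices for the pair $(x,T_1\cap T_2)$. On the event of Lemma 7.3 for $R_2$, each $T_1$ therefore has at most $3^L\Lambda^b$ partners. Off this event there are at most $2^{O(L^2)}$ pairs. By Lemma 7.2, the expected number of active pairs is at most $K\Lambda^b$.

Next fix $(T_1,T_2)$ and one of the at most $n^{k-u}$ sets $S\supseteq T_1\cup T_2$ of size $k$. Exactly $\binom k2-\binom u2+ab$ pairs of $S$ lie inside neither $T_1$ nor $T_2$. By locality, the corresponding pairs of $S\times\{1\}$ are independent of the event that $(T_1,T_2)$ is active. If $S$ is free, all of them are non-edges.

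By (3) and (4), the contribution of the fixed registers and parameters is at most

$$K\Lambda^b\,2^{((u-L)^2-t^2)/2-ab}\le K\,2^{b\log\Lambda-b^2/2}\,2^{-t^2/2}\le K\,2^{(\log\Lambda)^2/2}\,2^{-t^2/2}.$$

The factor $2^{(\log\Lambda)^2/2}$ can be absorbed into $K$. Summing over the $O(sL^3)$ choices, this case contributes at most $Ks2^{-t^2/2}$. ∎

### 7.3 Auxiliary lemmas

Let $g$ be the polynomial approximating $R$ in Definition 1.5. Put $P(x)=g(G_x)$ and $E=F-P$. Given $H$, each edge of $G_x$ depends on two coordinates of $x$, so $P$ has degree at most $2D$ in $x$. For every fixed $x$ we have $\mathbb E\|E(x)\|^2\le2^{-L^3}$, and hence

$$\mathbb E\sum_{|T|\le L}\|\partial_TE(x)\|^2\le2^{O(L^2)-L^3}. \tag{5}$$

The vector $\partial_TF(x)$ has integer entries. Therefore

$$\mathbf 1[\partial_TF(x)\ne0]\le2\|\partial_TP(x)\|^2+2\|\partial_TE(x)\|^2. \tag{6}$$

*Proof of Lemma 7.2.* Let $\mathcal C$ be the event that $H$ satisfies Lemma 3.4 with $\xi=1/2$. Its complement contributes at most $(n+1)^L2^{-10L^2}\le1$ to the expectation.

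Let $\mathcal F$ be the family of sets $T$ of size at most $L$ for which some choice of one copy of each vertex of $T$ is independent in $H$. It contains every free set of size at most $L$. By (5) and (6), it suffices to bound

$$\mathbb E\,\mathbf 1_{\mathcal C}\sum_{T\in\mathcal F}\|\partial_TP(0)\|^2 .$$

Exchanging the two copies of a vertex preserves the law of $H$, the event $\mathcal C$ and the family $\mathcal F$. So we may replace $0$ by a uniform point $x$.

Given $H$, write $P=\sum_{|A|\le2D}\widehat P(A)\chi_A$ in the Fourier basis. Then $\partial_TP=(-2)^{|T|}\sum_{A\supseteq T}\widehat P(A)\chi_A$. By Parseval's identity,

$$\mathbb E_x\sum_{T\in\mathcal F}\|\partial_TP(x)\|^2\le4^L\sum_A\|\widehat P(A)\|^2\cdot\#\{T\in\mathcal F:T\subseteq A\}.$$

The last count is at most the number of independent sets in $A\times\{0,1\}$, which has at most $4D$ vertices. On $\mathcal C$ it is at most $n^C2^{\log^2(4D)}$. Finally, $\mathbb E\sum_A\|\widehat P(A)\|^2=\mathbb E\|P(x)\|^2\le4$. ∎

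The last proof is a higher-order version of the argument of Nisan and Szegedy [NS94] which bounds sensitivity in terms of degree.

*Proof of Lemma 7.3.* Fix $x$. Let $U$ be a uniform subset of $[n]$, let $\theta$ be uniform in $[0,1]$, and let $B$ be a $\theta$-subset of $U$. By Markov's inequality and (5), except with probability $2^{O(L^2)-L^3}$ over $H$,

$$\mathbb E_{U,\theta,B}\|E(x\oplus B)\|^2\le1\qquad\text{and}\qquad\sum_{|T|\le L}\|\partial_TE(x)\|^2\le1 .$$

Fix such an $H$. By Möbius inversion,

$$f_U(\theta):=\mathbb E[P(x\oplus B)\mid U,\theta]=\sum_{T\subseteq U}\theta^{|T|}\,\partial_TP(x).$$

This polynomial in $\theta$ has degree at most $2D$. Since $\|F\|=1$ everywhere, Jensen's inequality gives $\mathbb E_U\int_0^1\|f_U(\theta)\|^2d\theta\le4$.

Let $c_b(U)$ be the coefficient of $\theta^b$ in $f_U$. As a function of $U$, its Fourier coefficient at a $b$-set $T$ is $\pm2^{-b}\partial_TP(x)$. By Parseval's identity and Lemma 2.2,

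$$\sum_{|T|=b}\|\partial_TP(x)\|^2\le4^b\,\mathbb E_U\|c_b(U)\|^2\le4^{b+1}(2D+1)^{4b+2}.$$

By (6), the number of $b$-sets with $\partial_TF(x)\ne0$ is at most $8\cdot4^b(3D)^{6b}+2\le(6D)^{6b}$. A union bound over the $2^{O(L^2)}$ points $x$ with $|x|\le L$ completes the proof. ∎
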